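\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tD}{\widetilde D}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
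\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\allowdisplaybreaks

\title{Comparator-Adaptive Network Regret:\\
Paying for the Graph Only When the Data Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider decentralized online learning with convex Lipschitz losses, where every node is scored on the losses of the whole network.
In the worst case, the regret after $T$ rounds is $\sqrt T$ times a factor that grows with the graph.
We show that this factor is the price of changing data, and we determine the price.
Suppose that the mean losses are within total error $C$ of a sequence with $S$ stationary pieces.
On every connected graph of diameter $D$, our black-box reduction gives each node regret $\tO(1+\norm u\sqrt{T+D^2S+DC})$ against every comparator $u$.
It needs no smoothness, no similarity between nodes, and no knowledge of $u$, $T$, $S$, or $C$.
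Thus, a single algorithm pays only an additive network cost on stationary data and keeps the worst-case rate $\sqrt{DT}$.
For the worst node, the bound is optimal up to logarithms on every graph and for all $S$ and $C$.
On paths, cycles, and square grids, the high-dimensional minimax network regret with $S\le T/D$ pieces and unit comparators is $\Theta(\sqrt{T+D^2S\log(eT/(DS))})$.
In fixed dimension, $N$ nodes with independent samples further reduce the leading term to $\sqrt{T/N}$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A single online learner that faces convex Lipschitz losses can guarantee regret of order $\sqrt T$ after $T$ rounds~\cite{zinkevich}.
Up to logarithms, it can do so without knowing the norm of the comparator~\cite{mcmahan,orabona}.
When the data are spread over a network, each learner sees one part of the loss immediately and hears about the other parts late.
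The basic question of decentralized online learning is how much this costs.

Concretely, let Node $n$ of an $N$-node network predict $x_{n,t}$ in Round $t$ and hold the local loss $\ell_{n,t}$.
The regret of Node $i$ and the \emph{network regret} against a comparator $u$ are
\begin{align*}
R_{i,T}(u)&\coloneqq\sum_{t=1}^T\frac1N\sum_{n=1}^N
\bigl(\ell_{n,t}(x_{i,t})-\ell_{n,t}(u)\bigr),\\
R_T^{\mathrm{net}}(u)&\coloneqq\frac1N\sum_{i=1}^NR_{i,T}(u).
\end{align*}
Ortega and Jafarkhani~\cite{source} recently obtained comparator-adaptive network regret with one exchange of messages per round.
Their bound is the single-learner bound times a graph factor, which has order $N$ on a path.
On a known bounded domain, Wan et~al.~\cite{wan} obtain the factor $\rho^{-1/4}\sqrt{\log N}$, where $\rho$ is the spectral gap, and show that it is nearly optimal in the worst case.

Under such guarantees, a large network remains far worse than a centralized learner no matter how long it runs.
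However, the worst-case instances replace the losses each time information crosses the graph, and most data streams change much less often.
For smooth losses, stable data give stable gradients, so old messages remain useful~\cite{dekel}.
This argument fails for nonsmooth losses, such as the absolute losses in the experiments of~\cite{source}: an arbitrarily small move can reverse a subgradient even when the loss never changes.

We show that, nevertheless, the graph multiplies only the amount of change in the data.
We measure change by a number $S$ of stationary pieces and a total deviation $C$ from them, both chosen in hindsight.
Table~\ref{tab:comparison} compares the resulting bounds with earlier ones.
Our contributions are the following:
\begin{enumerate}
\item \textbf{A reduction with no graph factor on $\sqrt T$.}
We turn a standard comparator-adaptive linear learner into a decentralized algorithm with regret
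\[
\tO\bigl(1+\norm u\sqrt{T+D^2S+DC}\bigr)
\]
at every node, where $D$ is the diameter and $\tO$ hides logarithms.
The bound is dimension-free and holds with high probability for all $T$, $u$, $S$, and $C$ at once.
Each edge carries at most one vector per direction per round.
\item \textbf{The minimax price of the network.}
On every graph, we determine the minimax regret of the worst node for all $S$ and $C$, within a factor $O(\sqrt{\log(eD)})$.
On paths, cycles, and square grids, we determine the high-dimensional minimax network regret for piecewise stationary data within a constant factor.
It is $O(\sqrt T)$ exactly when the average piece lasts $\Omega(D^2\log(eD))$ rounds.
We also find the rate for gradual drift.
\item \textbf{Linear speedup and tracking.}
In fixed dimension and with independent samples, a variant of the reduction replaces $T$ by $T/N$, which is optimal.
With another base learner, each node competes with the best comparator of every piece at total cost $\tO(\sqrt{ST}+DS)$.
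\end{enumerate}

\begin{table}[t]
\centering
\caption{Regret bounds on the $N$-node path for $\norm u\le1$ and $T\ge N$, without logarithms.
The last row assumes independent samples across nodes.}\label{tab:comparison}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}lccc@{}}
\toprule
Method & Adapts to $u$ & Worst case & $(S,C)$-stationary\\
\midrule
Edge correction~\cite{source} & yes & $N\sqrt T$ & $N\sqrt T$\\
Accelerated gossip~\cite{wan} & no & $\sqrt{NT}$ & $\sqrt{NT}$\\
This work & yes & $\sqrt{NT}$ & $\sqrt{T+N^2S+NC}$\\
Same, fixed dimension & yes & $\sqrt{NT}$ & $\sqrt{T/N+N^2S+NC}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Organization}
Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:model} gives the model.
Section~\ref{sec:reduction} presents and analyzes the reduction, and Section~\ref{sec:instances} applies it to two base learners.
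Section~\ref{sec:lower} states the minimax rates.
Section~\ref{sec:extensions} treats linear speedup and tracking, and Section~\ref{sec:conclusion} concludes.
The appendices contain the proofs of the lower bounds and of the speedup.

\section{Related Work}\label{sec:literature}

\subsection{Comparator-adaptive online learning}

McMahan and Orabona~\cite{mcmahan} and Orabona and P\'al~\cite{orabona} give regret $\tO(1+\norm u\sqrt T)$ in Hilbert spaces.
Van der Hoeven et~al.~\cite{hoeven} obtain comparator-adaptive bounds on graphs when one node is active per round.
For network regret, the gossip method of~\cite{deco} uses a growing number of exchanges per round, and the reduction of~\cite{source} uses one.
Like~\cite{source}, we access the base learner only through its predictions and updates, and we start from the bound by local linearized regret plus disagreement.

Our base learner has one extra coordinate that sets the size of a correction.
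This follows Cutkosky~\cite{combining}, who learns the scale of a hint in the same way.
We keep that coordinate nonnegative with a one-dimensional form of the constraint reduction of Cutkosky and Orabona~\cite{blackbox}.

\subsection{Decentralized online learning}

Early network regret bounds use gossip or saddle-point updates~\cite{yan,koppel}.
Wan et~al.~\cite{wan} combine blocks of rounds with accelerated gossip, and Yang et~al.~\cite{yang} extend their nearly optimal worst-case rate to compressed messages.
All these bounds multiply $\sqrt T$ by a graph factor.
Since $D=O(\rho^{-1/2}\log N)$~\cite{chung}, our bound also recovers the rate of~\cite{wan} up to logarithms.

For smooth losses, Dekel et~al.~\cite{dekel} show that mini-batches make latency a lower-order cost on i.i.d.\ data.
Sachs et~al.~\cite{sachs} use smoothness to interpolate between stochastic and adversarial data for one learner.
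We use their model of an adversary that chooses distributions, which Sahu et~al.~\cite{sahu} study in federated learning.
We are not aware of an earlier interpolation, or of an earlier dimension-free regret bound with an additive network cost, for nonsmooth losses that differ across nodes.

\subsection{Nonsmooth decentralized optimization}

For a fixed objective, Olshevsky~\cite{olshevsky} shows that the distributed subgradient method is asymptotically network independent with certain suboptimal step sizes, but not with the optimal step size $1/\sqrt t$.
Lan et~al.~\cite{lan} and Scaman et~al.~\cite{scaman} use local steps to separate the cost of communication from the cost of subgradients.
These are the closest precedents for our stationary bound.
They control one final output for an objective that never changes, and their optimal tuning uses a bound on the distance to a minimizer.
We must control every prediction while the objective changes at unknown times.

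Our inner loop borrows from this literature.
Its averaging of optimistic iterates is a known form of acceleration~\cite{rakhlin,anytime}, and its local steps play the role of the approximate proximal steps in~\cite{lan,mopes,palenzuela}.
The speedup uses randomized smoothing~\cite{duchi,scaman}.
Our high-dimensional lower bound builds on chains split between two parties~\cite{arjevani,scaman} and hidden by a random rotation~\cite{woodworth}.

\section{Problem setup}\label{sec:model}

The network is a connected undirected graph $\cG$ with $N\ge2$ nodes and diameter $D$.
Predictions lie in a real separable Hilbert space $\cH\ne\{0\}$.
At the start of Round $t$, an adversary that knows the past chooses a joint distribution for the losses $(\ell_{n,t})_n$.
We let $\cF_t$ contain the past and this choice.
Node $n$ predicts $x_{n,t}$, the losses are drawn, and the node observes some $g_{n,t}\in\partial\ell_{n,t}(x_{n,t})$.
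Neighbors then exchange messages.
Against a deterministic algorithm, such as that of Section~\ref{sec:reduction}, this includes the adversary of~\cite{source}, who picks the losses after seeing the predictions.

\begin{assumption}[Lipschitz losses]\label{ass:lipschitz}
Every loss $\ell_{n,t}:\cH\to\R$ is convex and $1$-Lipschitz.
\end{assumption}

This assumption holds throughout.
Dividing the losses by a known Lipschitz constant gives the general case.
Constants in $O$, $\Omega$, and $\Theta$ are absolute, and $\Lip(f)$ is the Lipschitz constant of $f$.
The \emph{mean loss} of Node $n$ is
\[
f_{n,t}(x)\coloneqq\E[\ell_{n,t}(x)-\ell_{n,t}(0)\mid\cF_t].
\]

\begin{definition}[Approximate stationarity]\label{def:stationary}
The first $T$ rounds are \emph{$(S,C)$-stationary} if they can be split into at most $S$ intervals $I$, with convex $1$-Lipschitz functions $f_{n,I}$, so that
\[
\sum_I\sum_{t\in I}\frac1N\sum_{n=1}^N\Lip(f_{n,t}-f_{n,I})\le C.
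\]
\end{definition}

The definition does not relate the losses of different nodes.
Data that are i.i.d.\ over time are $(1,0)$-stationary.
Each change of distribution adds one to $S$, and each corrupted round adds at most two to $C$.
Every sequence is $(1,T)$-stationary, since we may take $f_{n,I}=0$.

To describe gradual change, define the \emph{drift}
\[
P\coloneqq\sum_{t<T}\frac1N\sum_{n=1}^N\Lip(f_{n,t+1}-f_{n,t}).
\]
Take intervals of length at most $\lceil T/S\rceil$, and compare each mean loss with the first one in its interval.
This shows that the rounds are $(S,C)$-stationary with $C=PT/S$ for every $S$.
The choice $S=\lfloor\sqrt{PT/D}\rfloor+1$ gives
\begin{equation}
D\sqrt S+\sqrt{DC}=O\bigl(D+(D^3PT)^{1/4}\bigr).\label{eq:drift}
\end{equation}

\begin{definition}[Base learner]\label{def:base}
A base learner $\mathsf A$ deterministically outputs $v_j\in\cH\times\R$ in step $j$ and then receives a vector $s_j$ of norm at most one.
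It has regret bound $\Reg$ if, for all feedback sequences, all $J$, and all $v$,
\[
\sum_{j=1}^J\inner{s_j}{v_j-v}\le\Reg_J(v).
\]
We set $\Reg_0=0$ and allow the value $+\infty$.
\end{definition}

\section{The black-box reduction}\label{sec:reduction}

The reduction divides time into epochs of variable length.
For each epoch, the base learner chooses an \emph{anchor} $z$ and an \emph{amplitude} $a$.
The nodes then run an accelerated method within distance about $a$ of $z$, until their average subgradients add up to a vector of norm about $B$, where $B$ is roughly the diameter.

With $J$ epochs, the anchors alone have regret about $B\norm u\sqrt J$.
This is too large, since $J$ can be of order $T/B$.
The key fact is that a stationary epoch that ends early is likely to gain a constant multiple of $aB$ over its anchor, \emph{for every amplitude $a$}, while no epoch loses more than $O(aB)$.
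Therefore, either there are few epochs, or a positive amplitude earns enough to cancel the regret of the anchors.
The base learner competes with both options, so the nodes never need to detect a change.

\subsection{The local algorithm}

Split the rounds into \emph{blocks} of length $\Delta\coloneqq2D+1$, and fix a breadth-first spanning tree.
Summing toward the root and broadcasting back computes an exact network average in $2D$ rounds.
A second vector can follow one round behind, so one block suffices for two averages.

As in~\cite{weinberger}, we run two separate copies of the algorithm, one on odd blocks and one on even blocks.
Each copy communicates while the other predicts.
Hence, it knows the averages from its previous block when its next block begins.
From now on, we describe one copy and count only its blocks.

The parameters are $\eps>0$ and a maximum number $H\ge1$ of blocks per epoch.
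Set $K\coloneqq2\cdot10^4$ and
\begin{equation}
Q\coloneqq K\sqrt{\kappa\log(eH)+\sigma^2H/\Delta},
\qquad B\coloneqq\Delta Q,\label{eq:parameters}
\end{equation}
where $\kappa=6$ and $\sigma=1$, except in Section~\ref{sec:speedup}.
We have not optimized constants.
Algorithm~\ref{alg:main} gives the reduction.
A bar denotes an average over nodes, and quantities without a node index are identical at all nodes.

\begin{algorithm}[t]
\caption{One copy of the reduction at Node $n$}\label{alg:main}
\begin{algorithmic}[1]
\Require Base learner $\mathsf A$, parameters $\eps$, $\Delta$, $H$
\For{epochs $j=1,2,\ldots$}
\State $(z_j,\hat a_j)\gets\Call{Predict}{\mathsf A}$
\State $a_j\gets\max\{\hat a_j,0\}+\eps/(Bj(j+1))$
\State Set $k$, $\theta_0$, $c_0$, $X_0$, $b_{n,0}$, and $\bar b_0$ to zero
\Repeat
\State $k\gets k+1$ and $w_k\gets\theta_{k-1}-\bar b_{k-1}$
\State $c_k\gets((k-1)c_{k-1}+3w_k)/(k+2)$
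\State $m\gets b_{n,k-1}$
\For{each round $t$ of the next block}
\State $m_{n,t}\gets m$ and $y_{n,t}\gets c_k-6m_{n,t}/k$
\State Predict $x_{n,t}=z_j+(a_j/Q)\,y_{n,t}$
\State Observe $g_{n,t}$; $m\gets m+(g_{n,t}-m)/\Delta$
\EndFor
\State $h_{n,k},b_{n,k}\gets$ block means of $g_{n,t},m_{n,t}$
\State Obtain $\bar h_k$ and $\bar b_k$ over the tree
\State $\theta_k\gets\theta_{k-1}-\bar h_k$
\State $X_k\gets X_{k-1}+\inner{\bar h_k}{c_k}$
\Until{$\norm{\theta_k}\ge Q-1$ or $\abs{X_k}\ge Q^2$ or $k=H$}
\State $\gamma_j\gets-\theta_k/(2Q)$ and $q_j\gets X_k/(2Q^2)+1/32$
\State $\hat q_j\gets0$ if $\hat a_j<0<q_j$, and $\hat q_j\gets q_j$ otherwise
\State $\Call{Update}{\mathsf A,(\gamma_j,\hat q_j)}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The cost of one epoch}

The two lemmas in this subsection hold for arbitrary losses.
They use the local updates only through the bounds
\begin{equation}
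\norm{y_{n,t}-c_k}\le\kappa/k,\qquad\norm{b_{n,k}}\le1,\label{eq:interface}
\end{equation}
which hold because each $m_{n,t}$ is a convex combination of zero and subgradients.
We write $\tau$ for the number of blocks in the epoch.
To \emph{truncate} an epoch after any round, we count the missing subgradients of the current block as zero and compute the feedback as if the epoch had ended.

\begin{lemma}[Epoch regret]\label{lem:epoch}
In every complete or truncated epoch, $\norm{w_k},\norm{c_k},\norm{\theta_k}\le Q$ and $\abs{X_k}\le Q^2+Q$.
Hence, $\abs{q_j}\le3/5$ and $\norm{(\gamma_j,\hat q_j)}\le1$.
The regret of each node in the rounds of the epoch is at most
\[
2B\bigl(\inner{\gamma_j}{z_j-u}+a_jq_j\bigr).
\]
\end{lemma}
\begin{IEEEproof}
If Block $k$ is played, then $\norm{\theta_{k-1}}<Q-1$ and $\abs{X_{k-1}}<Q^2$.
The norm bounds follow because $\norm{\bar h_k},\norm{\bar b_{k-1}}\le1$ and $c_k$ is a convex combination of $w_1,\ldots,w_k$.
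Assumption~\ref{ass:lipschitz} gives
\[
\ell_{n,t}(x_{i,t})-\ell_{n,t}(u)
\le\inner{g_{n,t}}{x_{n,t}-u}+\norm{x_{i,t}-x_{n,t}}.
\]
Averaging over $n$ and using \eqref{eq:interface}, the regret of Node $i$ in a round of Block $k$ is at most
\begin{equation}
\inner{\bar g_t}{z_j-u}
+\frac{a_j}Q\Bigl(\inner{\bar g_t}{c_k}+\frac{3\kappa}k\Bigr).\label{eq:round}
\end{equation}
The sum over the epoch is at most
\[
\Delta\inner{-\theta_\tau}{z_j-u}
+\frac{\Delta a_j}Q\bigl(X_\tau+3\kappa\log(eH)\bigr),
\]
and $3\kappa\log(eH)\le Q^2/16$ by \eqref{eq:parameters}.
\end{IEEEproof}

Thus, $q_j$ is the cost per unit of amplitude.
To see when it is negative, let
\[
p_k\coloneqq kc_k-(k-1)c_{k-1}=3w_k-2c_k,
\]
so that $\norm{p_k}\le5Q$, and define the \emph{defect} of a complete epoch by
\begin{equation}
\Gamma\coloneqq\sum_{k=1}^\tau
\Bigl(\frac32\norm{\bar h_k-\bar b_{k-1}}^2
-\inner{\bar h_k}{p_k-c_\tau}\Bigr).\label{eq:defect}
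\end{equation}

\begin{lemma}[Profitable epochs]\label{lem:profit}
If a complete epoch has $\tau<H$ and $\Gamma\le Q^2/8$, then $q_j\le-1/32$.
\end{lemma}
\begin{IEEEproof}
Expanding $\norm{\theta_k}^2$ gives
\[
2\inner{\bar h_k}{w_k}
\le\norm{\theta_{k-1}}^2-\norm{\theta_k}^2+\norm{\bar h_k-\bar b_{k-1}}^2.
\]
Since $2c_k=3w_k-p_k$ and $\sum_k\bar h_k=-\theta_\tau$, summing yields
\[
2X_\tau\le-\frac32\norm{\theta_\tau}^2+\inner{\theta_\tau}{c_\tau}+\Gamma
\le-\frac32\norm{\theta_\tau}^2+\frac98Q^2.
\]
In particular, $X_\tau<Q^2$.
As $\tau<H$, the epoch ended because $X_\tau\le-Q^2$ or because $\norm{\theta_\tau}\ge Q-1$.
In the second case, $2X_\tau\le-3Q^2/8+3Q\le-Q^2/4$.
Both cases give $X_\tau\le-Q^2/8$, which is the claim.
\end{IEEEproof}

\subsection{Stationary epochs have a small defect}

For a fixed smooth loss, the squared terms in \eqref{eq:defect} are controlled by smoothness.
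The next lemma shows that the local offsets $-6m_{n,t}/k$ give the same control for every convex Lipschitz loss.
This class is invariant under rescaling around the anchor, which is why the bound does not involve the amplitude.

\begin{lemma}[Defect bound]\label{lem:defect}
For each epoch, there is a random variable $Z\ge0$, determined by the end of the epoch, whose expectation given the history before the epoch is at most $9Q^2/K$, and which has the following property.
Simultaneously for all convex $1$-Lipschitz $f_1,\ldots,f_N$,
\[
\Gamma\le Z+\frac{12Q}\Delta C',
\qquad
C'\coloneqq\sum_t\frac1N\sum_{n=1}^N\Lip(f_{n,t}-f_n),
\]
where $t$ ranges over the rounds of the epoch.
\end{lemma}
\begin{IEEEproof}
Write $\Av_k$ for the average over all nodes $n$ and all rounds $t$ of Block $k$.

\emph{Local updates.}
Fix a node and a block, and omit $n$.
Let $b=b_{k-1}$ and $m_+$ be the values of $m$ before and after the block.
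Expanding $\norm{m-b}^2$ along the updates and using $\norm{g_t-m_t}\le2$ gives
\[
\frac1\Delta\sum_t\inner{g_t-m_t}{m_t-b}
\ge\frac12\norm{m_+-b}^2-\frac2\Delta.
\]
Summing the updates shows that $m_+-b=h_k-b_k$.
By Jensen's inequality,
\begin{align*}
\frac1\Delta\sum_t\inner{m_t}{m_t-b}
&\ge\inner{b_k}{b_k-b}\\
&=\frac12\bigl(\norm{b_k-b}^2+\norm{b_k}^2-\norm b^2\bigr).
\end{align*}
Add these bounds and use $\norm{h_k-b}^2\le2\norm{h_k-b_k}^2+2\norm{b_k-b}^2$.
The terms $\norm{b_k}^2-\norm{b_{k-1}}^2$ have a nonnegative sum over $k$, since $b_0=0$.
Averaging over nodes and applying Jensen's inequality again, we obtain
\begin{multline}
6\sum_k\Av_k\inner{g_{n,t}}{m_{n,t}-b_{n,k-1}}\\
\ge\frac32\sum_k\norm{\bar h_k-\bar b_{k-1}}^2-\frac{12H}\Delta.\label{eq:local}
\end{multline}

\emph{Convexity.}
Since $a_j>0$, we may define
\begin{equation}
\phi_n(y)\coloneqq\frac Q{a_j}f_n\Bigl(z_j+\frac{a_j}Qy\Bigr),\label{eq:rescale}
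\end{equation}
and likewise $\phi_{n,t}$ from $f_{n,t}$.
Let $\mu_{n,t}\coloneqq\E[g_{n,t}\mid\cF_t]$ and $\omega_{n,t}\coloneqq\Lip(f_{n,t}-f_n)$.
The prediction is $\cF_t$-measurable, so $\mu_{n,t}\in\partial\phi_{n,t}(y_{n,t})$.
Therefore, for all $y$,
\begin{equation}
\phi_n(y_{n,t})-\phi_n(y)
\le\inner{\mu_{n,t}}{y_{n,t}-y}+\omega_{n,t}\norm{y_{n,t}-y}.\label{eq:subgradient}
\end{equation}
Let $Y_{n,k}\coloneqq c_k-6b_{n,k}/k$ be the block mean of $y_{n,t}$, and let $F_k\coloneqq\Av_k\phi_n(y_{n,t})$, with $Y_{n,0}=0$ and $F_0=0$.
Convexity gives $F_l\ge N^{-1}\sum_n\phi_n(Y_{n,l})$ for $l\ge1$.
Hence, $F_k-F_l$ is at most the average $\Av_k$ of the right side of \eqref{eq:subgradient} at $y=Y_{n,l}$.
We insert these bounds into the telescoping identity
\begin{equation}
0=\sum_{k=1}^\tau\bigl((k-1)(F_k-F_{k-1})+F_k-F_\tau\bigr).\label{eq:telescope}
\end{equation}
To state the result, let
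\begin{align*}
\pi_{n,t}&\coloneqq ky_{n,t}-(k-1)Y_{n,k-1}\\
&=p_k-6(m_{n,t}-b_{n,k-1}).
\end{align*}
We have $\norm{\pi_{n,t}}\le6Q$ and $\norm{y_{n,t}},\norm{Y_{n,\tau}}\le2Q$.
The total coefficient of $\omega_{n,t}$ is $\norm{\pi_{n,t}-y_{n,t}}+\norm{y_{n,t}-Y_{n,\tau}}\le12Q$, so
\begin{equation}
0\le\sum_k\Av_k\inner{\mu_{n,t}}{\pi_{n,t}-Y_{n,\tau}}+\frac{12Q}\Delta C'.\label{eq:mean}
\end{equation}
On the other hand, \eqref{eq:local} and $\norm{Y_{n,\tau}-c_\tau}\le6/\tau$ give
\begin{equation}
\sum_k\Av_k\inner{g_{n,t}}{\pi_{n,t}-Y_{n,\tau}}
\le-\Gamma+6+\frac{12H}\Delta.\label{eq:observed}
\end{equation}

\emph{Noise.}
Let $\xi_{n,t}\coloneqq g_{n,t}-\mu_{n,t}$.
By \eqref{eq:mean} and \eqref{eq:observed}, the claimed inequality holds with
\begin{multline*}
Z\coloneqq6+\frac{12H}\Delta
+\Bigl|\sum_k\Av_k\inner{\xi_{n,t}}{\pi_{n,t}}\Bigr|\\
+\frac{2Q}{N\Delta}\sum_n\Bigl\lVert\sum_t\xi_{n,t}\Bigr\rVert,
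\end{multline*}
which does not involve $f_1,\ldots,f_N$.
Both $\pi_{n,t}$ and the event that Round $t$ belongs to the epoch are $\cF_t$-measurable, and $\E[\norm{\xi_{n,t}}^2\mid\cF_t]\le1$.
Thus, the sums over rounds are martingales with at most $H\Delta$ increments.
By orthogonality of the increments, the conditional expectation of $Z$ is at most
\[
6+\frac{12H}\Delta+8Q\sqrt{\frac H\Delta}
\le\frac{12Q^2}{K^2}+\frac{8Q^2}K\le\frac{9Q^2}K.
\]
This proves the lemma.
\end{IEEEproof}

\subsection{The regret bound}

\begin{theorem}[Black-box bound]\label{thm:main}
Fix $\delta\in(0,1)$.
With probability at least $1-\delta$, the following holds for all $T$, all $(S,C)$ for which the first $T$ rounds are $(S,C)$-stationary, all nodes $i$, and all $u\in\cH$:
\begin{multline*}
R_{i,T}(u)\le4\eps\\
+4B\max_{0\le J\le T}\inf_{a\ge0}
\Bigl\{\Reg_J(u,a)+a\Bigl(M-\frac J{64}\Bigr)\Bigr\},
\end{multline*}
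where
\[
M\coloneqq\frac T{\Delta H}+S+\frac{192\,C}B+\log\frac2\delta.
\]
\end{theorem}
\begin{IEEEproof}
Consider one copy, and suppose that it starts $J$ epochs by Round $T$.
Truncate the last one if needed.
For every $a\ge0$,
\[
q_j(\max\{\hat a_j,0\}-a)\le\hat q_j(\hat a_j-a).
\]
Indeed, the two sides agree if $\hat a_j\ge0$.
If $\hat a_j<0<q_j$, the left side is nonpositive and the right side is zero.
In the remaining case, the right side exceeds the left by $q_j\hat a_j\ge0$.
By Lemma~\ref{lem:epoch}, Definition~\ref{def:base}, and $\sum_j1/(j(j+1))\le1$, the regret in the rounds of this copy is at most
\begin{equation}
2\eps+2B\Bigl(\Reg_J(u,a)+a\sum_{j=1}^Jq_j\Bigr)
\quad\text{for all }a\ge0.\label{eq:copy}
\end{equation}

Let $I_j$ indicate that Epoch $j$ has $Z>Q^2/16$.
By Lemma~\ref{lem:defect} and Markov's inequality, this has conditional probability at most $144/K$.
Since $144(e-1)/K\le1/64$, the process $\exp(\sum_{j\le l}I_j-l/64)$ is a supermartingale.
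By Ville's maximal inequality, with probability at least $1-\delta/2$,
\begin{equation}
\sum_{j\le l}I_j\le\frac l{64}+\log\frac2\delta
\qquad\text{for all }l.\label{eq:ville}
\end{equation}

On this event, fix intervals and functions as in Definition~\ref{def:stationary}.
We discard the following epochs:
\begin{itemize}
\item those that are truncated or meet more than one interval, of which there are at most $S$;
\item the complete epochs with $H$ blocks, of which there are at most $T/(\Delta H)$;
\item those inside an interval $I$ that have $C'>B/192$ for $f_n=f_{n,I}$, of which there are at most $192C/B$;
\item those with $I_j=1$.
\end{itemize}
In total, we discard at most $M+J/64$ epochs.
Every other epoch has $\Gamma\le Q^2/8$ by Lemma~\ref{lem:defect}, and so $q_j\le-1/32$ by Lemma~\ref{lem:profit}.
As $q_j+1/32\le1$ always,
\[
\sum_{j=1}^Jq_j\le-\frac J{32}+M+\frac J{64}=M-\frac J{64}.
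\]
Substitute this into \eqref{eq:copy}, and add the bounds for the two copies.
\end{IEEEproof}

\section{KT and gradient descent as concrete instances}\label{sec:instances}

Our default choice is $H=\lceil\Delta\log(e\Delta)\rceil$, which depends only on the graph.
With $\tD\coloneqq D\sqrt{\log(eD)}$, it gives $B=\Theta(\tD)$ and $B^2=\Theta(\Delta H)$.
Consequently,
\begin{equation}
B^2M=O\bigl(T+\tD^2(S+\log(1/\delta))+\tD C\bigr).\label{eq:budget}
\end{equation}
The Krichevsky-Trofimov (KT) learner on a Hilbert space, with endowment $\eps_0>0$, has the regret bound~\cite[Corollary~5]{orabona}
\[
\Reg_J(v)=\eps_0+\norm v\sqrt{J\log\bigl(1+24J^2\norm v^2/\eps_0^2\bigr)}.
\]

\begin{corollary}[Comparator-adaptive regret]\label{cor:kt}
Use the default $H$ and KT with endowment $\eps/B$.
Let $\Lambda\coloneqq\log(1+48T^2B^2\norm u^2/\eps^2)$.
With probability at least $1-\delta$, for all $T,S,C,i,u$ as in Theorem~\ref{thm:main}, $R_{i,T}(u)$ is at most
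\[
8\eps+O\Bigl(\norm u\sqrt{\Lambda\bigl[T+\tD^2\bigl(S+\Lambda+\log\tfrac1\delta\bigr)+\tD C\bigr]}\Bigr).
\]
The same bound holds for $R_T^{\mathrm{net}}(u)$.
None of $T$, $S$, $C$, $u$, and $\delta$ is an input to the algorithm.
\end{corollary}
\begin{IEEEproof}
We bound the infimum in Theorem~\ref{thm:main}.
If $J\le128M$, then $a=0$ gives at most $\eps/B+\norm u\sqrt{128M\Lambda}$.
Otherwise, $a=\norm u$ gives at most
\[
\frac\eps B+\norm u\Bigl(\sqrt{2J\Lambda}-\frac J{128}\Bigr)
\le\frac\eps B+64\norm u\Lambda.
\]
Now apply \eqref{eq:budget}.
\end{IEEEproof}

For $\norm u\le1$ and $\eps=1$, the corollary gives $\tO(\sqrt T+D)$ on i.i.d.\ data and $\tO(\sqrt{DT})$ on every sequence with $T\ge D$.
It also covers a fixed set of $NT$ losses that is shuffled and dealt to the nodes, as in the real-data experiments of~\cite{source}.
When $r$ rounds remain, dealing one round changes the mean of the remaining losses by a $(2/r)$-Lipschitz function.
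Hence, $P\le2\log T$, and \eqref{eq:drift} gives regret $\tO(\sqrt T+D+D^{3/4}T^{1/4})$.

A known bound on the comparator removes the factor $\Lambda$.
Projected gradient descent on the ball of radius two has $\Reg_J(v)=O(\sqrt J)$ for all $J$ and all $\norm v\le2$~\cite{zinkevich}.

\begin{corollary}[Unit comparators]\label{cor:ogd}
Use this base learner with $\eps=1$ and any $H$.
If the first $T$ rounds are almost surely $(S,C)$-stationary, then for every node $i$,
\[
\E\sup_{\norm u\le1}R_{i,T}(u)
=O\Bigl(B\sqrt{T/(\Delta H)+S+C/B}\Bigr).
\]
\end{corollary}
\begin{IEEEproof}
Choose $a=0$ if $J\le128M$ and $a=1$ otherwise.
Theorem~\ref{thm:main} bounds the supremum by $O(B\sqrt M)$ with probability at least $1-\delta$.
The algorithm does not depend on $\delta$, so we can integrate this tail bound.
\end{IEEEproof}

\section{Why the bounds cannot be improved}\label{sec:lower}

Define the minimax regret of the worst node by
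\[
\cV_T(S,C)\coloneqq\inf\,\sup\,\max_i\,\E\sup_{\norm u\le1}R_{i,T}(u).
\]
The outer supremum is over adversaries whose first $T$ rounds are almost surely $(S,C)$-stationary.
The infimum is over all randomized algorithms with integrable predictions.
They may know $\cG$, $T$, $S$, and $C$, share randomness, and send messages of any size.
Replacing $R_{i,T}$ by $R_T^{\mathrm{net}}$ defines $\cV_T^{\mathrm{net}}(S,C)\le\cV_T(S,C)$.
We state the results here and prove them in Appendix~\ref{app:lower}.

\subsection{Every connected graph}

\begin{theorem}[Minimax regret on every graph]\label{thm:every}
Let $T\ge D$, $S\ge1$, and $C\ge0$, and set
\[
\Upsilon\coloneqq\min\bigl\{\sqrt{DT},\,D\sqrt S+\sqrt{DC}\bigr\}.
\]
On every connected graph and in every dimension,
\[
\Omega\bigl(\sqrt T+\Upsilon\bigr)\le\cV_T(S,C)
\le O\bigl(\sqrt T+\Upsilon\sqrt{\log(eD)}\bigr).
\]
One algorithm attains the upper bound for all $T$, $S$, and $C$.
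\end{theorem}

The lower bound uses the familiar blocks of random signs~\cite{weinberger,wan}, with as many blocks as $S$ or $C$ allows.

\subsection{Graphs with two distant parts}

Call $\cG$ \emph{separated} if it has two sets of at least $N/4$ nodes each at distance at least $D/4$.
Paths, cycles, and square grids are separated.
On these graphs, a nonsmooth construction gives lower bounds for the average over nodes, and it shows that a logarithm is necessary.

\begin{theorem}[Minimax network regret]\label{thm:separated}
Let $\cG$ be separated, and let the dimension of $\cH$ be sufficiently large in terms of $N$ and $T$.
\begin{enumerate}
\item If $T\ge DS$, then $\cV_T^{\mathrm{net}}(S,0)$ and $\cV_T(S,0)$ are both
\[
\Theta\Biggl(\sqrt{T+D^2S\log\frac{eT}{DS}}\Biggr).
\]
\item Let $T\ge D$, and constrain the adversary only to have drift at most $P$.
Then both minimax values obey the two bounds of Theorem~\ref{thm:every} with
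\[
\Upsilon=\min\bigl\{\sqrt{DT},\,D+(D^3PT)^{1/4}\bigr\}.
\]
\end{enumerate}
\end{theorem}

By the first part, the network matches the centralized rate $O(\sqrt T)$ if and only if $T/S=\Omega(D^2\log(eD))$.
The upper bound in that part tunes $H$ to $T/S$.
However, by Theorem~\ref{thm:every}, the default $H$ already gives $O(\sqrt T)$ throughout the range where this rate is possible.

\section{Extensions}\label{sec:extensions}

\subsection{Linear speedup in finite dimension}\label{sec:speedup}

So far, the losses of different nodes could be perfectly correlated.
When they are independent, the network has $N$ times more samples than one node, and we now show how to use them.

Let $\cH=\R^d$, and set $\kappa=12\sqrt d$ and $\sigma^2=1/N$ in \eqref{eq:parameters}.
In Algorithm~\ref{alg:main}, replace the definitions of $y_{n,t}$ and $b_{n,k}$ by
\[
y_{n,t}=c_k+r_kU_{n,t},\qquad b_{n,k}=h_{n,k},
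\]
where $r_k\coloneqq\kappa2^{-\lceil\log_2k\rceil}$.
The vectors $U_{n,t}$ are uniform on the unit ball.
They are independent of each other, of $\cF_t$, and of the losses of Round $t$.

\begin{theorem}[Linear speedup]\label{thm:speedup}
Suppose that $\ell_{1,t},\ldots,\ell_{N,t}$ are independent given $\cF_t$.
Then Theorem~\ref{thm:main} holds for the modified algorithm.
For $H=\lceil N\Delta\sqrt d\log(eNd)\rceil$, we have
\[
B=\Theta\bigl(Dd^{1/4}\sqrt{\log(eNd)}\bigr),
\]
and the bound of Corollary~\ref{cor:kt} becomes
\[
8\eps+O\Bigl(\norm u\sqrt{\Lambda\bigl[\tfrac TN+B^2\bigl(S+\Lambda+\log\tfrac1\delta\bigr)+BC\bigr]}\Bigr).
\]
Under the same independence assumption, the lower bound of Theorem~\ref{thm:every} holds with $\sqrt{T/N}$ in place of $\sqrt T$.
\end{theorem}

The proof is in Appendix~\ref{app:speedup}.
In every fixed dimension, including the scalar setting of~\cite{source}, the minimax regret of the worst node is therefore $\sqrt{T/N}+\Upsilon$ up to logarithms, with $\Upsilon$ as in Theorem~\ref{thm:every}.

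\subsection{Tracking the best comparator of each piece}

Jun et~al.~\cite{jun} give a learner on the ball of radius two whose regret on any $J$ consecutive steps among the first $T$ is $O(\sqrt{J\log(eT)})$, against every point of the ball.
The reduction transfers this guarantee to the network.

\begin{corollary}[Tracking]\label{cor:tracking}
Use this base learner in Algorithm~\ref{alg:main}, with $\eps=1$ and the default $H$.
Fix $T$ and $\delta$.
With probability at least $1-\delta$, on every interval $I\subseteq\{1,\ldots,T\}$ where the mean losses do not change, each node has regret
\[
O\bigl(\sqrt{\abs I\log(eT)}+\tD\log(eT/\delta)\bigr)
\]
against all $\norm u\le1$.
With $S$ such pieces and a different comparator for each, the total is $\tO(\sqrt{ST}+DS)$.
\end{corollary}
\begin{IEEEproof}
Apply \eqref{eq:ville} from each of the first $T$ epochs of each copy, with $\delta/T$ in place of $\delta$.
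The complete epochs of one copy inside $I$ are consecutive.
For these epochs, the proof of Theorem~\ref{thm:main} applies with $M=\abs I/(\Delta H)+\log(2T/\delta)$.
Choosing $a\in\{0,1\}$ as before bounds their regret by $O(B\sqrt{M\log(eT)}+B\log(eT))$.
At most two other epochs of the copy meet $I$.
By Lemma~\ref{lem:epoch}, on every prefix of an epoch, $\norm{\sum_t\bar g_t}\le B$ and $\abs{\sum_t\inner{\bar g_t}{c_k}}\le2BQ$.
Since $\norm{z_j}\le2$ and $a_j\le3$, the sum of \eqref{eq:round} over any consecutive rounds of one epoch is $O(B)$.
The last claim follows from the Cauchy--Schwarz inequality.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

For convex Lipschitz losses, the graph needs to multiply only the amount of change in the data.
One black-box reduction achieves this without knowing the comparator or the changes, and our lower bounds show that its dependence on shifts, corruptions, and drift is optimal up to logarithms.

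The contribution is theoretical, and the constants in our proofs are large.
Unlike the method of~\cite{source}, ours uses a spanning tree, and like that method, it makes unconstrained predictions.
It remains open to close the $\sqrt{\log(eD)}$ gap on general graphs and to find the best dependence on dimension that is compatible with linear speedup.

\appendices

\section{Proofs of the minimax rates}\label{app:lower}

Each construction below draws an instance at random.
A lower bound on the expected regret then holds for at least one fixed instance.

\subsection{Every connected graph}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:every}]
For the upper bound, apply Corollary~\ref{cor:ogd} with the default $H$, once with $(S,C)$ and once with $(1,T)$.

For the lower bound, we use one coordinate $x$ of $\cH$.
Recall that a sum of $J$ independent uniform signs has expected absolute value at least $\sqrt{J/2}$.
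If all nodes have the loss $s_tx$, with a fresh sign $s_t$ in each round, then the mean losses vanish and the expected regret is at least $\sqrt{T/2}$.

Let $L=\lceil D/2\rceil$, and take two nodes at distance $D$.
Every node is at distance at least $L$ from one of them.
Hence, for one of them, say $i$, at least $N/2$ nodes are at distance $L$ or more.
We call these nodes far and give all other nodes zero losses.
What a far node observes in Round $t$ cannot affect the prediction of Node $i$ before Round $t+L$.

First, give the far nodes the fixed loss $\abs{x-s}$, where $s$ is a uniform sign.
The comparator $s$ has zero loss, and $\E\abs{x_{i,t}-s}\ge1$ for $t\le L$.
Thus, Node $i$ has expected regret at least $L/2$.

Second, let
\[
J=\min\bigl\{\lfloor T/L\rfloor,\max\{S-1,\lfloor C/L\rfloor\}\bigr\}.
\]
In the $j$th of $J$ consecutive segments of $L$ rounds, give the far nodes the loss $s_jx$, with independent uniform signs $s_j$.
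All later losses vanish.
Each such instance is both $(J+1,0)$-stationary and $(1,JL)$-stationary, so it is $(S,C)$-stationary.
The predictions of Node $i$ in Segment $j$ are independent of $s_j$.
Therefore, its expected loss is zero, and its expected regret is at least $(L/2)\sqrt{J/2}$.
The last two bounds together give $\Omega(L\sqrt{J+1})=\Omega(\Upsilon)$.
\end{IEEEproof}

\subsection{A family of hidden chains}

Let $V_{\mathrm{odd}}$ and $V_{\mathrm{even}}$ be two sets of at least $N/4$ nodes each, at distance $L\ge1$.
Split the rounds into $J$ segments of at least $\lfloor T/J\rfloor$ rounds each.
Let $\cL$ be a nonempty set of integers $\lambda\ge2$ with $(\lambda-1)L\le\lfloor T/J\rfloor$, and set
\[
\alpha\coloneqq(2J\abs\cL)^{-1/2},\qquad
\eta\coloneqq\frac\alpha{6(\max\cL)^{3/2}}.
\]
For each segment and each $\lambda\in\cL$, we create a \emph{chain} of vectors $v_0,\ldots,v_\lambda$.
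Together, the vectors of all chains form a uniformly random orthonormal family in a subspace of large finite dimension $d$.
With $(\cdot)_+$ denoting the positive part, the \emph{links} of a chain are
\begin{align*}
\psi_1(x)&\coloneqq\bigl(\inner{\lambda^{-1/2}v_0-v_1}x-2\eta\bigr)_+,\\
\psi_p(x)&\coloneqq\bigl(\inner{v_{p-1}-v_p}x-2\eta\bigr)_+,
\qquad2\le p\le\lambda.
\end{align*}
The owners of Link $p$ are the nodes of $V_{(p)}$, which is $V_{\mathrm{odd}}$ or $V_{\mathrm{even}}$ according to the parity of $p$.
Let $\Phi_n(x)$ be the Euclidean norm of the vector of all links that Node $n$ owns, over all chains, with $\Phi_n=0$ if it owns none.
Links of equal parity use disjoint pairs of vectors.
Hence, $\Phi_n$ is convex and $\sqrt2$-Lipschitz, and $\Phi_n(0)=0$.
Finally, define
\begin{align*}
\Psi_t(x)&\coloneqq\sum\frac1\lambda\bigl(\alpha-\inner{v_0}x\bigr)_+,\\
\ell_{n,t}(x)&\coloneqq\frac14\bigl(\Psi_t(x)+\max\{\Phi_n(x),3\norm x-3\}\bigr),
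\end{align*}
where the sum is over the chains of the segment containing $t$.
Nodes observe the subgradient of least norm.

Since $\sum_{\lambda\ge2}\lambda^{-2}\le1$, these losses satisfy Assumption~\ref{ass:lipschitz}.
They are nonnegative and change only between segments.
They all vanish at the unit vector
\[
u\coloneqq\alpha\sum_{\text{chains}}\Bigl(v_0+\lambda^{-1/2}\sum_{p=1}^\lambda v_p\Bigr).
\]

\begin{lemma}[Chains are discovered slowly]\label{lem:chains}
If $d$ is sufficiently large in terms of $N$ and $T$, then for every algorithm, the following holds with probability at least $1/2$.
For every node $i$, every $\lambda\in\cL$, and each of the first $(\lambda-1)L$ rounds $t$ of every segment,
\[
\frac1N\sum_n\ell_{n,t}(x_{i,t})\ge\frac\alpha{32\lambda}.
\]
\end{lemma}
\begin{IEEEproof}
Consider a chain whose segment starts in Round $t_0$.
We declare $v_0$ \emph{revealed} to all nodes from Round $t_0$ on.
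For $p\ge1$, we declare $v_p$ revealed to Node $n$ from Round
\[
t_0+(p-1)L+\min\{L,\dist(n,V_{(p)})\}
\]
on.
Vectors that are not yet revealed are \emph{hidden}.
This schedule is deterministic, and the times of neighboring nodes differ by at most one.
An owner of Link $p$ has both vectors of that link revealed in the same round, $t_0+(p-1)L$.

Define an auxiliary run with the same random seed, in which links with hidden vectors are deleted from $\Phi_n$ before Node $n$ receives its subgradient.
By induction on $t$, everything that Node $n$ predicts, observes, or sends through Round $t$ is a function of the seed and the vectors revealed to it by Round $t$.
Let $n_v$ be the total number of vectors, which is bounded in terms of $T$.
Given the seed and these revealed vectors, each hidden vector $v$ is uniform on the unit sphere of a subspace of dimension at least $d-n_v$.
By Chebyshev's inequality,
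\[
\Pr\bigl(\norm{x_{n,t}}\le2,\ \abs{\inner v{x_{n,t}}}\ge\eta\bigr)
\le\frac4{\eta^2(d-n_v)}.
\]
For large $d$, with probability at least $1/2$, none of these at most $NTn_v$ events occurs.
We assume this from now on.

If $\norm{x_{n,t}}\le2$, every deleted link vanishes near $x_{n,t}$.
If $\norm{x_{n,t}}>2$, then $3\norm x-3>\sqrt2\norm x\ge\Phi_n(x)$ near $x_{n,t}$.
In both cases, the deletion does not change the loss near the prediction.
By induction, the auxiliary and true runs coincide.

In the first $(\lambda-1)L$ rounds of its segment, the last vector $v_\lambda$ of a chain is hidden from all nodes.
Let $x=x_{i,t}$ be a prediction in such a round.
If $\norm x>2$, all losses at $x$ exceed $3/4$.
Otherwise, $\abs{\inner{v_\lambda}x}<\eta$, and adding the links of this chain gives
\[
\Bigl(\sum_p\psi_p(x)^2\Bigr)^{1/2}
\ge\frac1{\sqrt\lambda}\sum_p\psi_p(x)
\ge\frac{\inner{v_0}x}\lambda-3\sqrt\lambda\,\eta.
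\]
The average $N^{-1}\sum_n\Phi_n(x)$ is at least one quarter of the left side.
Also, $\Psi_t(x)\ge(\alpha-\inner{v_0}x)/(4\lambda)$.
Therefore, the average loss at $x$ is at least $(\alpha/\lambda-3\sqrt\lambda\,\eta)/16\ge\alpha/(32\lambda)$.
\end{IEEEproof}

\subsection{Separated graphs}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:separated}]
For the first upper bound, apply Corollary~\ref{cor:ogd} with $H=\lceil T/(DS)\rceil$.
Then $T/(\Delta H)\le S$ and
\[
B^2=O\bigl(D^2\log(eT/(DS))+T/S\bigr).
\]
The second upper bound follows from Theorem~\ref{thm:every} and \eqref{eq:drift}.

Common random signs give the lower bound $\sqrt{T/2}$ for the network regret as well.
For the other terms, we use Lemma~\ref{lem:chains} with $D/4\le L\le D$.
The regret against $u$ is nonnegative in every round, so it suffices to bound it on the event of the lemma.

For the first part, take $J=S$ and $\cL=\{2,4,\ldots,2^r\}$, where
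\[
r=\bigl\lfloor\log_2\bigl(1+\lfloor T/S\rfloor/L\bigr)\bigr\rfloor\ge1.
\]
Fix a segment and $1\le p\le r$.
Among its first $(2^p-1)L$ rounds, there are $2^{p-1}L$ that come after the first $(2^{p-1}-1)L$.
Each costs every node at least $\alpha/(32\cdot2^p)$.
These groups of rounds are disjoint, so the total regret is at least
\[
\frac{Sr\alpha L}{64}=\frac L{64}\sqrt{\frac{Sr}2}
=\Omega\Biggl(D\sqrt{S\log\frac{eT}{DS}}\Biggr).
\]

For the second part, take
\[
J=\min\bigl\{\lfloor T/L\rfloor,\lfloor\sqrt{PT/L}\rfloor+1\bigr\}
\]
and $\cL=\{\lambda\}$, where $\lambda=1+\lfloor T/(JL)\rfloor$.
Only $\Psi_t$ changes between segments, so the drift is at most
\[
\frac{J-1}{2\lambda}\le\frac{J(J-1)L}{2T}\le\frac{(J-1)^2L}T\le P.
\]
The regret is at least $J(\lambda-1)L\alpha/(32\lambda)=\Omega(L\sqrt J)=\Omega(\Upsilon)$.
\end{IEEEproof}

\section{Proof of the linear speedup}\label{app:speedup}

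For a convex $1$-Lipschitz $\phi$ on $\R^d$, let $\phi^r(y)\coloneqq\E\phi(y+rU)$, where $U$ is uniform on the unit ball.
We use the following standard facts~\cite{duchi}.
The function $\phi^r$ is convex, $1$-Lipschitz, and differentiable, with $\nabla\phi^r(y)=\E\nabla\phi(y+rU)$.
Its gradient is $(\sqrt d/r)$-Lipschitz, and $\phi\le\phi^r\le\phi+r$.
Moreover, $\phi^r(y)$ is even and convex in $r$, so it is nondecreasing for $r\ge0$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:speedup}]
The modified algorithm satisfies \eqref{eq:interface}, so Lemmas~\ref{lem:epoch} and~\ref{lem:profit} still hold.
To obtain Theorem~\ref{thm:main}, it remains to prove Lemma~\ref{lem:defect} for this algorithm.

Let $\phi=N^{-1}\sum_n\phi_n$, with $\phi_n$ from \eqref{eq:rescale}.
Set $F_k=\phi^{r_k}(c_k)$ and $\nu_k=\nabla\phi^{r_k}(c_k)$, and let all quantities with index zero vanish.
If $k\ge2$ and $r_k=r_{k-1}$, then $(k-1)r_k\ge\kappa/2=6\sqrt d$.
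In this case, convexity and smoothness give
\begin{multline*}
(k-1)(F_k-F_{k-1})\\
\le(k-1)\inner{\nu_k}{c_k-c_{k-1}}-3\norm{\nu_k-\nu_{k-1}}^2.
\end{multline*}
There are at most $2\log(eH)$ other indices $k$.
For them, convexity and monotonicity in $r$ give the same inequality with $12$ added to the right side.
Also, $F_k-F_\tau\le\inner{\nu_k}{c_k-c_\tau}+\kappa/k$.
Substituting into \eqref{eq:telescope} and using $\kappa\ge12$, we obtain
\begin{equation}
\sum_k\bigl(3\norm{\nu_k-\nu_{k-1}}^2-\inner{\nu_k}{p_k-c_\tau}\bigr)
\le3\kappa\log(eH).\label{eq:smooth}
\end{equation}

Let $\mu_k\coloneqq\Av_k\E[g_{n,t}\mid\cF_t]$, $\beta_k\coloneqq\mu_k-\nu_k$, and $\zeta_k\coloneqq\bar h_k-\mu_k$.
Each loss is almost surely differentiable at its prediction, so $\E[g_{n,t}\mid\cF_t]=\nabla\phi_{n,t}^{r_k}(c_k)$.
Hence, $\sum_k\norm{\beta_k}\le C'/\Delta$.
Since $\norm{\mu_k},\norm{\nu_k}\le1$,
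\begin{multline*}
\norm{\bar h_k-\bar h_{k-1}}^2\le2\norm{\nu_k-\nu_{k-1}}^2
+8\bigl(\norm{\beta_k}+\norm{\beta_{k-1}}\bigr)\\
+4\norm{\zeta_k}^2+4\norm{\zeta_{k-1}}^2.
\end{multline*}
Recall that $\bar b_{k-1}=\bar h_{k-1}$ and $\norm{p_k-c_\tau}\le6Q$.
Together with \eqref{eq:smooth}, this gives $\Gamma\le Z+(24+6Q)C'/\Delta\le Z+12QC'/\Delta$, where
\begin{multline*}
Z\coloneqq3\kappa\log(eH)+12\sum_k\norm{\zeta_k}^2\\
+\Bigl|\sum_k\inner{\zeta_k}{p_k}\Bigr|
+Q\Bigl\lVert\sum_k\zeta_k\Bigr\rVert.
\end{multline*}
This variable does not involve $f_1,\ldots,f_N$.
The history before Block $k$ determines $p_k$ and whether $k\le\tau$.
Given this history, $\zeta_k$ has mean zero, and independence across nodes bounds its second moment by $1/(N\Delta)$.
Therefore, the conditional expectation of $Z$ is at most
\[
3\kappa\log(eH)+\frac{12H}{N\Delta}+6Q\sqrt{\frac H{N\Delta}}\le\frac{9Q^2}K,
\]
as required.

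For the stated $H$, we have $Q^2=\Theta(\sqrt d\log(eNd))$, because $\Delta\le2N$.
This gives the stated $B$ and $B^2/(\Delta H)=O(1/N)$, and the proof of Corollary~\ref{cor:kt} yields the regret bound.

For the lower bound, the fixed instances that give $\Omega(\Upsilon)$ in Theorem~\ref{thm:every} are deterministic, so they satisfy the independence assumption.
The losses $s_{n,t}x$, with independent uniform signs, have zero means and force expected regret at least $\sqrt{T/(2N)}$.
\end{IEEEproof}

\end{document}
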